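# Optimal One-Pass Anomaly Detection via Row Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

The PCA-based anomaly score of a data point depends on points that arrive after it, so streaming algorithms compute these scores in two passes. We determine the cost of doing without the second pass. On a long stream of $n$ points, approximating every rank-$k$ leverage score and projection distance to additive error $\varepsilon$ takes $\Theta(\sqrt{k\log n}/\varepsilon+\log n/\varepsilon^2)$ bits per point. Approximating the scores on average takes $\Theta(\log k/\varepsilon^2)$ bits per point, for $\varepsilon\ge k^{-1/4}$. Keeping a projection that preserves the principal subspace takes at least $k$ numbers per point.

For the Mahalanobis distance in $d$ dimensions we need no assumption on the spectrum. Finding the points with leverage score above $\phi$ takes $\tilde\Theta(d^2+d^{3/2}/\phi)$ bits, improving on $\tilde O(d^2/\phi)$. Finding the most anomalous point to within a factor $\alpha$ takes $\tilde\Theta(d^2+n\sqrt d/\alpha^{3/2})$ bits, for $\alpha$ up to order $d/\log n$.

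## 1 Introduction

A monitoring system sees a long sequence of measurements, the rows of a matrix $A\in\mathbb R^{n\times d}$, and is asked afterwards which of them were unusual. The standard answers come from Principal Component Analysis. The Mahalanobis distance, or leverage score, measures a row against the covariance of the data. The rank-$k$ leverage score does the same inside the top $k$ principal directions. The rank-$k$ projection distance measures how far the row lies outside them.

Sharan, Gopalan and Wieder [1] showed that the rank-$k$ scores can be approximated from small sketches. Their algorithms read the data twice, once to learn the subspace and once to score the rows. Many streams cannot be replayed, and an algorithm then faces two constraints.

1. It cannot score a row on arrival, because later rows may move the principal subspace.
2. It cannot return to the row. Whatever it will need must be written down before the subspace is known.

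For this reason [1] sets one-pass algorithms for these scores aside as too expensive in memory. The obvious one-pass algorithm keeps a random projection of every row, with at least $k$ coordinates. The obvious lower bound is the size of the output, a constant number of bits per row. How much of a row must really be remembered?

### 1.1 Our Results

We answer this question for both guarantees studied in [1]. In this overview the stream is long enough that the cost per row dominates.

**Pointwise guarantees with about $\sqrt k$ bits per row:** One pass and $O(\sqrt{k\log n}/\varepsilon+\log n/\varepsilon^2)$ bits per row give every row the accuracy of the two-pass algorithm of [1].

**A matching lower bound:** This is optimal up to a constant factor, simultaneously in $n$, $k$ and $\varepsilon$. The proof shows that the same memory is needed just to locate one planted row.

**Average-case guarantees with about $\log k$ bits per row:** If the error is averaged over the rows, the dependence on $k$ drops exponentially, to $\Theta(\log k/\varepsilon^2)$. At fixed accuracy, polylogarithmically many bits per row even give the pointwise guarantee for all but $\mathrm{poly}(k,\log n)$ rows. So when anomalies are numerous, nearly all of them can be caught far more cheaply than a lone anomaly can.

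**Mahalanobis outliers without assumptions:** There can be $d/\phi$ rows with leverage score $\phi$. Known one-pass methods spend at least $d$ numbers on each candidate. We show that about $\sqrt d$ bits per candidate are necessary and sufficient. We also find the tradeoff between space and approximation factor for identifying the most anomalous row.

**Technical contributions.** Each score is a quadratic form that becomes known only at the end of the stream. We therefore need codes for vectors that support quadratic queries chosen later. For a single vector, a square-root saving is known from communication complexity [2, 3], and we use a simple version of it. We add three tools.

- A code with $O(\log D/\varepsilon^2)$ bits per vector, plus a small shared codebook, that preserves *all* bounded quadratic forms on average over any set of vectors in $\mathbb R^D$.
- A way to give each row a number of bits proportional to its leverage on arrival, using a preconditioner whose entire history fits in $\tilde O(d^2)$ bits.
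- A lower bound for locating a planted row that is sharp in the rank, the accuracy and the number of rows.

**Outline.** Section 2 gives definitions, Section 3 states the results, and Section 4 discusses earlier work. Section 5 constructs the codes. Sections 6 and 7 prove the pointwise and average-case upper bounds. The lower bounds are in Appendix A.

## 2 Notation and Setup

Let $a_1,\dots,a_n\in\mathbb R^d$ be the rows of $A$. Let $K=A^TA$ have eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2$ and eigenvectors $v_1,\dots,v_d$. The three scores are
$$L(i)=a_i^TK^+a_i,\qquad L^k(i)=\sum_{j\le k}\frac{\langle a_i,v_j\rangle^2}{\sigma_j^2},\qquad T^k(i)=\sum_{j>k}\langle a_i,v_j\rangle^2 .$$
We write $|x|$ for the Euclidean norm, $\|M\|$ for the operator norm, and $P_V$ for the projection onto a subspace $V$. The letters $C$ and $c$ denote sufficiently large and small constants. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log n$.

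**Assumptions.** For the rank-$k$ scores only, we make the two assumptions of [1].

*Assumption 1 (separation).* $\sigma_k^2-\sigma_{k+1}^2\ge\Delta\sigma_1^2$. We treat $\Delta\in(0,1/3]$ as a fixed constant.

*Assumption 2 (approximate low rank).* $\sum_{j\le k}\sigma_j^2\ge\|A\|_F^2/10$.

We also use the two notions of accuracy from [1]. The *pointwise guarantee* for row $i$ is
$$|\tilde T^k(i)-T^k(i)|\le\varepsilon|a_i|^2,\qquad |\tilde L^k(i)-L^k(i)|\le\varepsilon k\frac{|a_i|^2}{\|A\|_F^2}.\tag{1}$$
The *average-case guarantee* is the sum of these inequalities over the rows:
$$\sum_i|\tilde T^k(i)-T^k(i)|\le\varepsilon\|A\|_F^2,\qquad\sum_i|\tilde L^k(i)-L^k(i)|\le\varepsilon k.\tag{2}$$

**Setup.** The stream is fixed in advance, and the rows arrive once, in arbitrary order. Their entries are integers of magnitude $n^{O(1)}$. The length $n$ is known and larger than a constant, $d\le n$, and $1/n\le\varepsilon\le1/2$. The output is produced after the last row.

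Space is the number of bits kept between consecutive rows. Arithmetic is exact, but a stored real number occupies one *word* of $O(\log n)$ bits. As is customary, this includes the entries of the Frequent Directions sketch [4]. Our algorithms pay for the random bits they keep. The lower bounds allow free randomness and require success probability only $2/3$.

## 3 Guarantees for anomaly detection in one pass

In Theorems 1–4, inputs satisfy Assumptions 1 and 2, and "poly" means $\mathrm{poly}(k,1/\varepsilon,\log n)$.

**Pointwise guarantees from sign codes.** The first algorithm learns the subspace from the full rows, but remembers each individual row very coarsely.

> **Algorithm 1: anomaly scores from sign codes**
>
> **Initialization:** Draw standard Gaussian vectors $g_1,\dots,g_{2b}$.
>
> **The pass:** As $a_i$ arrives, update a Frequent Directions sketch. Store $|a_i|^2$ and the signs of $\langle g_j,a_i\rangle$.
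>
> **SVD:** Compute the top $k$ singular values and vectors of the sketch.
>
> **Output:** Build one estimate of $a_i$ from each half of its signs. Evaluate the scores as bilinear forms in the two estimates.

**Theorem 1.** *With probability $1-1/n$, Algorithm 1 satisfies (1) for every row. It runs in time $nd\cdot\mathrm{poly}$ and uses*
$$O\Big(n\Big(\frac{\sqrt{k\log n}}{\varepsilon}+\frac{\log n}{\varepsilon^2}\Big)\Big)+d\cdot\mathrm{poly}\quad\text{bits.}$$

**Theorem 2.** *Let $\varepsilon\le1/100$ and $d\ge C(k+\varepsilon^{-2}\log n)$. A one-pass algorithm that satisfies either one of the inequalities in (1) for every row must use $\Omega\big(n(\sqrt{k\log n}/\varepsilon+\log n/\varepsilon^2)\big)$ bits.*

The additive form of (1) matters. For $d>k\ge C\log n$, approximating every $T^k(i)$ within a factor of $2$ takes $\Omega(nk)$ bits (Appendix A.2).

**Average-case guarantees from codebooks.** The second algorithm replaces random linear tests by quadratic tests fitted to the data.

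> **Algorithm 2: anomaly scores from codebooks**
>
> **Initialization:** Draw a Gaussian matrix $R\in\mathbb R^{d\times D}$.
>
> **The pass:** As $a_i$ arrives, update a Frequent Directions sketch and put $R^Ta_i$ in a buffer. When the buffer fills, give each row in it the model $I/D$. While the models predict some quadratic form badly, store that form, store the sign of each row's error, and update the models. Then store rounded norms and empty the buffer.
>
> **SVD:** Compute the top $k$ singular values and vectors of the sketch.
>
> **Output:** Rebuild each row's model from its signs, and use it to predict the scores.

**Theorem 3.**

*(a) With probability $0.9$, Algorithm 2 satisfies (2). It runs in time $nd\cdot\mathrm{poly}$ and uses $O(n\varepsilon^{-2}\log(k/\varepsilon))+d\cdot\mathrm{poly}$ bits.*

*(b) For $1/n\le\delta\le1/2$, a variant satisfies (1) for all but $\delta n$ rows, with probability $1-1/n$. It uses*
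$$O\Big(\frac n{\varepsilon^2}\,\log\frac{k+\log n}{\varepsilon}\,\log\frac1\delta\Big)+\Big(d+\frac1\delta\Big)\cdot\mathrm{poly}\quad\text{bits.}$$

Taking $\delta=\mathrm{poly}/n$ in (b) leaves only poly exceptional rows. The variant in (b) uses exhaustive search, so it is a space bound only.

**Theorem 4.** *Let $k^{-1/4}\le\varepsilon\le c$, $d\ge2k$ and $n\ge Ck\log k$. A one-pass algorithm that satisfies either one of the inequalities in (2) must use $\Omega(n\varepsilon^{-2}\log k)$ bits.*

**Mahalanobis outliers.** The next two theorems do not depend on a gap or on a condition number.

**Theorem 5.** *Let $d/n\le\phi\le c$ and $C\sqrt{\log n/d}\le\varepsilon\le c$. Consider outputting a set of indices that contains every $i$ with $L(i)\ge(1+\varepsilon)\phi$ and no $i$ with $L(i)\le\phi$. The one-pass space complexity of this task is*
$$\tilde\Theta\Big(d^2+\frac{d^{3/2}}{\varepsilon\phi}\Big).$$
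*The algorithm estimates every $L(i)$ to within $\varepsilon(L(i)+\phi)$, with probability $1-1/n$.*

At full rank the mean score is $d/n$. With $\phi=d/n$, Theorem 5 therefore scores the whole stream in $\tilde O(d^2+n\sqrt d/\varepsilon)$ bits.

**Theorem 6.** *Let $n\ge d^2$ and $2\le\alpha\le cd/\log n$. For matrices of rank $d$, the one-pass space complexity of finding an index $i$ with $L(i)\ge\max_jL(j)/\alpha$ is*
$$\tilde\Theta\Big(d^2+\frac{n\sqrt d}{\alpha^{3/2}}\Big).$$

For $\alpha\ge Cd\log n$, the coreset of Woodruff and Yasuda [5] solves this problem in $\tilde O(d^2)$ bits. So the linear dependence on $n$ disappears within a window of width $O(\log^2n)$ around $\alpha=d$.

## 4 Related Work

Drineas et al. [6] find large leverage scores in one pass using linear sketches. One can also keep every row whose leverage is large on arrival [7, 8], which takes $\tilde O(d^2/\phi)$ bits. This is the best earlier bound we know for the task in Theorem 5. The one-pass *online* scores of [1] compare a row only with its predecessors, which is a different problem.

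Woodruff and Yasuda [5] and Esfandiari et al. [9] construct streaming coresets for farthest-point queries. They prove $\Omega(n)$ lower bounds for summaries that answer all queries with small distortion. Our lower bounds concern the single query defined by the data's own covariance, and they determine the cost per row. The pseudo-determinant argument in Lemma 3 is from [5].

Deciding whether a vector lies in a subspace or in its complement takes $\Theta(\sqrt D)$ bits of one-way communication in dimension $D$. The upper bound is stated by Raz [2], and the lower bound follows from Gavinsky et al. [10]. Gosset and Smolin [3] use the same saving to compress quantum states. Lemma 1 is a form of this idea built from Charikar's sign hash [11]. Lemma 4 follows [10] and Klartag and Regev [12] in using hypercontractivity. The term $\log n/\varepsilon^2$ is familiar from the compression of inner products [13].

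Aaronson [14] showed that a quantum state has a logarithmic-size description that is accurate for most measurements drawn from a *known distribution*. Lemma 2 has the quantifiers the other way round: it is accurate for *every* query, on most of the vectors. Its proof combines matrix multiplicative weights, as used for quantum states in [15], with the iteration behind weak regularity [16].

## 5 Codes for Quadratic Forms

### 5.1 Preliminaries

We use three known results, along with standard concentration inequalities.

**Fact 1** ([1], Theorem 1 and its proof). *Under Assumptions 1 and 2, Frequent Directions with $\mathrm{poly}(k,1/\varepsilon)$ rows deterministically yields matrices $0\preceq H_T,H_L\preceq I$ of rank $k$ and a number $\beta=O(k/\|A\|_F^2)$ with the following property. The estimates $|a_i|^2-a_i^TH_Ta_i$ and $\beta\,a_i^TH_La_i$ satisfy (1) for every row, with $\varepsilon/2$ in place of $\varepsilon$.*

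In terms of the SVD of the sketch, $H_T=\tilde V_k\tilde V_k^T$, $\beta H_L=\tilde V_k\tilde\Sigma_k^{-2}\tilde V_k^T$, and $\beta=\tilde\sigma_k^{-2}\le2/\sigma_k^2\le20k/(\Delta\|A\|_F^2)$.

**Fact 2.** *Given symmetric $E_1,\dots,E_N\in\mathbb R^{D\times D}$, one can find in polynomial time a symmetric $M$ with $\|M\|\le1$ that maximizes $\sum_i|\mathrm{tr}(ME_i)|$ up to an absolute constant factor.*

Naor, Regev and Vidick [17] give a polynomial-time constant-factor approximation for maximizing a bilinear form over pairs $(U,W)$ of orthogonal matrices. Apply it to $\sum_iW_{ii}\,\mathrm{tr}(U'E_i)$, where $U'$ is the leading $D\times D$ block of $U$, and symmetrize $U'$. The two optima agree because the orthogonal matrices have the operator norm ball as their convex hull.

**Fact 3** (see [18]). *Let $R\in\mathbb R^{d\times D}$ have independent $N(0,1/D)$ entries, let $U$ have $r$ orthonormal columns, and let $D\ge r+t$. With probability $1-2e^{-t}$, $\|U^TRR^TU-I\|\le C\sqrt{(r+t)/D}$.*

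### 5.2 Sign codes

The *sign code of length $b$* of a vector $x$ consists of the signs $s_j=\mathrm{sign}\langle g_j,x\rangle$ for $j\le2b$, and of $|x|^2$ as a floating-point word. Put
$$y=\frac{\sqrt{\pi/2}}b\sum_{j\le b}s_jg_j,\qquad y'=\frac{\sqrt{\pi/2}}b\sum_{b<j\le2b}s_jg_j .$$
We estimate $q=x^THx$ by $\tilde q=|x|^2\,y^THy'$.

**Lemma 1.** *Fix $x$ and $0\preceq H\preceq I$, and let $C\log n\le b\le n^{O(1)}$. With probability $1-n^{-3}$,*
$$|\tilde q-q|\le\varepsilon q+C\frac{|x|^2}{b}\Big(\|H\|_F\sqrt{\log n}+\frac{\log n}\varepsilon\Big).$$

*Proof.* Assume $|x|=1$ and let $z_j=\langle g_j,x\rangle$. The part of $g_j$ orthogonal to $x$ is independent of $z_j$. Hence
$$y=\mu x+\sqrt{\tfrac{\pi}{2b}}\,w,\qquad \mu=\frac{\sqrt{\pi/2}}b\sum_{j\le b}|z_j|,\qquad w\sim N(0,I-xx^T).$$
The same holds for $y'$, with independent $\mu',w'$. Therefore
$$\tilde q-q=(\mu\mu'-1)q+\sqrt{\tfrac\pi{2b}}\,\big(\mu'w^THx+\mu x^THw'\big)+\tfrac\pi{2b}\,w^THw'.$$
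Let $t=4\ln n$. By Gaussian concentration, the following hold with probability $1-O(e^{-t})$.

- Both $|\mu-1|$ and $|\mu'-1|$ are $O(\sqrt{t/b})$.
- Both $|w^THx|$ and $|x^THw'|$ are at most $\sqrt{2t}\,|Hx|\le\sqrt{2tq}$.
- $|w^THw'|\le\sqrt{2t}\,|Hw'|\le\sqrt{2t}\,(\|H\|_F+\sqrt{2t})$.

Since $q\le\sqrt q$, the error is $O\big(\sqrt{qt/b}+(\|H\|_F\sqrt t+t)/b\big)$. The first term is at most $\varepsilon q+O(t/(\varepsilon b))$.

Rounding the $g_j$ to words changes a sign only if some $|z_j|\le n^{-C}$, which has negligible probability. Otherwise rounding changes $\tilde q$ by less than $1/b$. ∎

### 5.3 Codebooks

Let $x_1,\dots,x_N\in\mathbb R^D$ and $u_i=x_i/|x_i|$, with $u_i$ an arbitrary unit vector if $x_i=0$. Fix $0<\eta\le1/2$, with $D\ge2$ and $D/\eta\le n^{O(1)}$. A *query* is a symmetric matrix $M$ with $\|M\|\le1$.

A *codebook* is a list of queries $M_1,\dots,M_p$ with one word per entry. The *code* of $x_i$ is a string $s_i\in\{-1,0,1\}^p$. It defines a model $Q_i$ and an error $e_i(M)$ by
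$$S_i=\eta\sum_js_{ij}M_j,\qquad Q_i=\frac{e^{S_i}}{\mathrm{tr}\,e^{S_i}},\qquad e_i(M)=u_i^TMu_i-\mathrm{tr}(MQ_i).$$

**Lemma 2.** *Let $p_0=\eta^{-2}\ln D$.*

*(a) In polynomial time one can find a codebook with $p\le p_0$, and codes, such that every query $M$ satisfies*
$$\sum_i|x_i|^2|e_i(M)|\le C\eta\sum_i|x_i|^2 .$$

*(b) There are a codebook with $p\le p_0/\delta$, and codes with at most $p_0$ nonzero symbols each, such that for every query $M$ at most $\delta N$ indices have $|e_i(M)|\ge3\eta$.*

*Proof.* We build the codebook one query at a time and track the potentials
$$\Phi_i=\ln\mathrm{tr}\,e^{S_i}-u_i^TS_iu_i .$$
Initially $\Phi_i=\ln D$. Always $\Phi_i\ge0$, since $\ln\mathrm{tr}\,e^{S}\ge\lambda_{\max}(S)$.

For symmetric $X$ with $\|X\|\le1$ we have $e^X\preceq I+X+\|X\|^2I$. The Golden–Thompson inequality then gives
$$\mathrm{tr}\,e^{S_i+X}\le\mathrm{tr}(e^{S_i}e^X)\le\big(1+\mathrm{tr}(XQ_i)+\|X\|^2\big)\,\mathrm{tr}\,e^{S_i}.$$
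Suppose we append $M$ to the codebook and append $s=\mathrm{sign}\,e_i(M)$ to $s_i$. Taking $X=\eta sM$ shows that
$$\Phi_i\ \text{ decreases by at least }\ \eta|e_i(M)|-\eta^2.\tag{3}$$
Also, every query is within $\eta/2$ in operator norm of a query with one word per entry. This rounding changes each $e_i(M)$ by at most $\eta$.

(a) Average over $i$ with weights proportional to $|x_i|^2$. Use Fact 2, with $E_i=|x_i|^2(u_iu_i^T-Q_i)$, to approximately maximize the average of $|e_i(M)|$, and round the result. If the average is at least $2\eta$, append this query and all the signs, and repeat. By (3), each step lowers the average potential by at least $\eta^2$, so there are at most $p_0$ steps. When the procedure stops, the unrounded query has average error below $3\eta$. Hence every query has average error $O(\eta)$.

(b) While some rounded query has $|e_i(M)|\ge2\eta$ for more than $\delta N$ indices, append it. Append the sign of the error for those indices, and $0$ for the rest. By (3), each nonzero symbol lowers $\Phi_i$ by at least $\eta^2$, and a zero leaves it unchanged. So each code has at most $p_0$ nonzero symbols, and $p\,\delta N\le p_0N$. The stopping condition and the rounding bound give the claim. ∎

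In (a), a code takes $O(p_0)$ bits. In (b), it takes $O(p_0\log(1/\delta))$ bits, by counting the possible positions and signs of its nonzero symbols. In both cases the bound on the size of the codebook does not depend on $N$.

## 6 Pointwise Guarantees for Anomaly Detection

*Proof of Theorem 1.* Take $b=C(\sqrt{k\log n}/\varepsilon+\log n/\varepsilon^2)$. The matrices $H_T,H_L$ of Fact 1 do not depend on the $g_j$, and have Frobenius norm at most $\sqrt k$. By Lemma 1 and a union bound, we recover every $a_i^TH_Ta_i$ and $a_i^TH_La_i$ to within $O(\varepsilon)|a_i|^2$. Fact 1 now gives (1), after rescaling $\varepsilon$ by a constant. The codes take $O(nb)$ bits. The sketch and the $g_j$ take $d\cdot\mathrm{poly}$ bits. Encoding or decoding a row takes time $d\cdot\mathrm{poly}$. ∎

### 6.1 The Mahalanobis distance

For an ill-conditioned matrix, an error proportional to $|a_i|^2\|K^+\|$ is useless. We therefore whiten each row before coding it. The decoder must know the whitening used for every row, so we change it rarely, and by rank-one steps. Let $K_i=\sum_{j\le i}a_ja_j^T$, and write $B^{+/2}$ for the square root of $B^+$.

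**Lemma 3.** *A deterministic one-pass algorithm with $\tilde O(d^2)$ bits can define, on reading row $i$, a matrix $B_i$ with $K_i/3\preceq B_i\preceq2K_i$. The matrix changes $O(d\log n)$ times, and every $B_i$ can be recovered at the end of the pass. The numbers $\ell_i=a_i^TB_i^+a_i$ satisfy $\sum_i\ell_i=O(d\log n)$.*

*Proof.* Keep $K_i$ exactly, and start from $B=0$. If $a_i\notin\mathrm{range}(B)$, record $(i,a_i)$ and add $a_ia_i^T$ to $B$. Then $B$ and $K_i$ have the same range. Let $P$ be the projection onto it.

Next, repeat the following *doubling step* while $G=B^{+/2}K_iB^{+/2}$ has an eigenvalue above $3$. Let $w_0$ be a corresponding unit eigenvector. Record $i$ and a rounding of $w_0$. Project the rounded vector by $P$ and normalize it, obtaining $w$ with $|w-w_0|\le1/n$. Replace $B$ by $B^{1/2}(P+ww^T)B^{1/2}$. When this loop stops, set $B_i=B$. Then $K_i\preceq3B_i$.

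We claim that after $m$ doubling steps in total, $B\preceq\gamma K_i$ with $\gamma=(1+2/n^2)^m$. Reading a row preserves this bound, since $\gamma\ge1$. Before a doubling step we have $P\preceq\gamma G$, and so $P+2w_0w_0^T\preceq\gamma G$, because $w_0$ is an eigenvector with eigenvalue above $3$. Since $ww^T\preceq2w_0w_0^T+2n^{-2}P$, we get $P+ww^T\preceq(1+2/n^2)\gamma G$. This proves the claim.

Let $\mathrm{pdet}$ denote the product of the nonzero eigenvalues. A doubling step doubles $\mathrm{pdet}\,B$. Adding a row outside the range multiplies it by the squared distance of that row from the range. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least $1$. Hence
$$2^m\le\mathrm{pdet}\,B\le(\gamma\,n^{O(1)})^d .$$
As $d\le n$, this gives $m=O(d\log n)$, and then $\gamma\le2$. The records take $\tilde O(d^2)$ bits and determine every $B_i$.

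Finally, $\ell_i\le3a_i^TK_i^+a_i\le3$. At most $d$ rows increase the rank. Every other row multiplies $\mathrm{pdet}\,K_{i-1}$ by $(1-a_i^TK_i^+a_i)^{-1}\ge\exp(a_i^TK_i^+a_i)$. The same determinant comparison bounds the sum of these exponents by $O(d\log n)$. ∎

Define $x_i=B_i^{+/2}a_i$ and $H_i=B_i^{1/2}K^+B_i^{1/2}$. Then
$$|x_i|^2=\ell_i,\qquad 0\preceq H_i\preceq2I,\qquad L(i)=x_i^TH_ix_i\le2\ell_i.\tag{4}$$
The vector $x_i$ is known on arrival, and $H_i$ is known at the end.

To *code row $i$ at length $b_i$* means to store $i$ and the sign code of $x_i$ if $b_i<d$, and to store $i$ and $a_i$ otherwise. Either way this takes $\tilde O(b_i)$ bits. Only $2d$ Gaussian vectors are ever needed.

*Proof of the upper bound in Theorem 5.* If $\ell_i\le\varepsilon\phi/2$, discard the row and estimate its score by $0$. By (4) the error is at most $\varepsilon\phi$. Otherwise code the row at length
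$$b_i=\Big\lceil\frac{C\ell_i}{\varepsilon\phi}\Big(\sqrt{d\log n}+\frac{\log n}\varepsilon\Big)\Big\rceil .$$
Lemma 1, applied to $H_i/2$, bounds the error by $\varepsilon L(i)+\varepsilon\phi$. By Lemma 3 and the lower bound on $\varepsilon$, the lengths sum to $\tilde O(d^{3/2}/(\varepsilon\phi))$. To obtain the required set, run this algorithm with $\varepsilon/10$ and threshold at $(1+\varepsilon/2)\phi$. ∎

For Theorem 6 there are two cases. Either sampling finds a good row, or most rows have small scores. In the second case the relevant quadratic forms have small Frobenius norm.

*Proof of the upper bound in Theorem 6.* Let $L^*=\max_jL(j)$ and $\phi=\alpha d/(2n)$. Call row $i$ a *candidate* if $\ell_i\ge\phi/2$. There are $n'=O(d\log n/\phi)$ candidates. The algorithm stores the following.

- From the candidates, and separately from the other rows, it keeps $C\alpha\log n$ independent uniform samples in full, using reservoir sampling.
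- It runs a second copy of Lemma 3 on the candidates alone. This gives $B_i'$, $x_i'$, $\ell_i'$ and $H_i'=B_i'^{1/2}K^{-1}B_i'^{1/2}$, which again satisfy (4). It codes each candidate, using $x_i'$, at length $b_i=\lceil C(1+\ell_i'/\phi)\sqrt{d/\alpha}\,\log n\rceil$.

The total space is $\tilde O\big(d^2+(d/\phi)\sqrt{d/\alpha}\big)=\tilde O(d^2+n\sqrt d/\alpha^{3/2})$.

By Lemma 1, with high probability every sign-coded candidate satisfies
$$|\tilde L(i)-L(i)|\le\frac{L(i)}{10}+\zeta_i,\qquad\zeta_i=O\Big(\frac{\ell_i'}{b_i}\big(\|H_i'\|_F\sqrt{\log n}+\log n\big)\Big).$$
The decoder can compute $\zeta_i$, so it has the lower bound $(\tilde L(i)-\zeta_i)/1.1$ on $L(i)$. For rows stored in full it knows the exact score. It outputs the row with the largest lower bound.

Suppose that in one of the two classes at least a $1/\alpha$ fraction of the rows have score at least $L^*/\alpha$. Then such a row is sampled with high probability, and the output is correct.

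Otherwise the mean score in each class is at most $2L^*/\alpha$. The scores sum to $d$, so $L^*\ge\phi$. By (4), a maximizing row is a candidate. Moreover
$$\|H_i'\|_F^2\le2\,\mathrm{tr}H_i'\le4\sum_{j\text{ candidate}}L(j)\le\frac{8n'L^*}\alpha=O\Big(\frac{d\log n}{\alpha}\cdot\frac{L^*}\phi\Big).$$
If the constant in $b_i$ is large enough, then $\zeta_i\le(\sqrt{\phi L^*}+\phi)/40\le L^*/20$. The lower bound for the maximizing row is then at least $0.8L^*/1.1>L^*/2$, and again the output is correct. ∎

## 7 Average-case Guarantees for Anomaly Detection

We reduce the dimension and then apply Lemma 2 to batches long enough to pay for their codebooks. By Fact 1, it suffices to estimate $|a_i|^2$ and $a_i^THa_i$ for the two matrices $H\in\{H_T,H_L\}$.

Write $H=FF^T$ with $F\in\mathbb R^{d\times k}$ and $\|F\|\le1$. With $R$ as in Fact 3, put
$$x_i=R^Ta_i,\qquad M=R^THR,\qquad z_i=F^T(RR^T-I)a_i .$$
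Then
$$|x_i^TMx_i-a_i^THa_i|\le2|a_i||z_i|+|z_i|^2.\tag{5}$$

*Proof of Theorem 3(a).* Take $D=\lceil Ck/\varepsilon^2\rceil$. For a column $f$ of $F$, the corresponding coordinate of $z_i$ has mean zero and variance $(|f|^2|a_i|^2+\langle f,a_i\rangle^2)/D$. So $\mathbb E|z_i|^2\le2k|a_i|^2/D\le\varepsilon^2|a_i|^2$, and (5) has expectation at most $3\varepsilon|a_i|^2$. By Markov's inequality and Fact 3, with probability $0.9$ we have, for both choices of $H$,
$$\sum_i|x_i^TMx_i-a_i^THa_i|=O(\varepsilon)\|A\|_F^2,\qquad\sum_i|x_i|^2=O(\|A\|_F^2),\qquad\|M\|\le2 .$$

Buffer the $x_i$ and $|a_i|^2$ in batches of $N=D^2\lceil\log n\rceil$ rows. Replace each full batch by the codebook and codes of Lemma 2(a), with $\eta=\varepsilon$. The last, incomplete batch stays in the buffer.

Round each of $|x_i|^2$ and $|a_i|^2$ to a multiple of $\varepsilon$ times its batch mean. This adds total error $O(\varepsilon)\|A\|_F^2$. By concavity of the logarithm, the multiples take $O(\log(1/\varepsilon))$ bits per row on average.

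At the end, estimate $a_i^THa_i$ by $|x_i|^2\,\mathrm{tr}(MQ_i)$. Lemma 2(a) holds for every query, and in particular for $M/2$. Summing over batches gives total error $O(\varepsilon)\|A\|_F^2$. After rescaling $\varepsilon$, Fact 1 gives (2).

A codebook takes $O(p_0D^2\log n)=O(p_0N)$ bits, as do the codes of its batch. So the cost per row is $O(p_0)=O(\varepsilon^{-2}\log(k/\varepsilon))$. The buffer, the sketch and $R$ take $d\cdot\mathrm{poly}$ bits. ∎

*Proof of Theorem 3(b).* Take $D=\lceil C(k+\log n)/\varepsilon^2\rceil$. Apply Fact 3 to the span of $a_i$ and the columns of $F$, and take a union bound. With probability $1-1/n$, we have $\|M\|\le2$, and every row has $|z_i|\le\varepsilon|a_i|$ and $|x_i|^2\le2|a_i|^2$.

Use Lemma 2(b) with $\eta=\varepsilon$ and $\delta/2$, on batches of $N=\lceil D^2\log n/\delta\rceil$ rows. Store norms to relative error $\varepsilon$, which takes $O(\log(1/\varepsilon)+\log\log n)=O(\log D)$ bits each. For each $H$, all but $\delta n/2$ rows have error $O(\varepsilon)|a_i|^2$.

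The codebooks cost $O(p_0)$ bits per row, and the codes cost $O(p_0\log(1/\delta))$. The buffer takes $\tilde O(D^3/\delta)$ bits. ∎

## 8 Conclusion

At fixed accuracy, replacing the second pass costs about $\sqrt k$ bits per row if every score must be right, and about $\log k$ bits per row if the scores must be right on average. Our bounds are asymptotic, and we have not evaluated the algorithms on data. Two questions remain open. One is the exact tradeoff between space and the number of rows allowed to be wrong. The other is whether Theorem 3(b) can be achieved in polynomial time.

## Appendix A: Streaming Lower Bounds

Alice runs the algorithm on the first part of the stream and sends its $S$-bit state $\Pi$ to Bob, who finishes the run. The inputs are random, so by averaging we may fix the algorithm's random string. We pad with zero rows and columns where needed.

We describe most instances with real entries. The rank-$k$ instances have separation at least $1/2$, and the Mahalanobis instances have condition number $n^{O(1)}$. So multiplying by a large power of $n$ and rounding to integers perturbs the suitably rescaled scores by only $n^{-C}$. The margins below absorb this.

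### A.1 Locating a planted row

Fix $r\ge1$ and $\theta\in(0,1]$. Draw the following independently: a uniform index $i^*\in[m]$, a standard Gaussian matrix $X\in\mathbb R^{r\times D}$, a uniform $y\in\{\pm r^{-1/2}\}^r$, and $\xi\sim N(0,I_D)$. Set
$$a_{i^*}=\theta X^Ty+\sqrt{1-\theta^2}\,\xi ,$$
and let the other $a_i$ be independent $N(0,I_D)$. Alice receives $a_1,\dots,a_m$, which are i.i.d. Gaussian and independent of $i^*$. Bob receives $X$.

**Lemma 4.** *Let $m\ge C$. If Bob finds $i^*$ with probability at least $1/4$, then*
$$S\ge c\,m\,\frac{\sqrt{r\log m}+\log m}{\theta^2}.$$

*Proof.* Let $f_{i,\pi}$ be the density of $a_i$ given $\Pi=\pi$, relative to the standard Gaussian measure. The rows are independent, so $\sum_iI(a_i;\Pi)\le S$. Since $z\ln z\ge-1$ for all $z\ge0$, it follows that
$$\mathbb E\,\max\{\ln f_{i^*,\Pi}(a_{i^*}),0\}\le S/m+1 .$$
Put $B=8(S/m+1)$. By Markov's inequality, $f_{i^*,\Pi}(a_{i^*})\le e^B$ with probability at least $7/8$. Let $\bar f_{i,\pi}=f_{i,\pi}\mathbf 1\{f_{i,\pi}\le e^B\}$.

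Let $U_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$ be the Gaussian noise operator, and define
$$G_{i,\pi}(X)=\mathbb E_y\,(U_\theta\bar f_{i,\pi})(X^Ty).$$
Write $\hat\imath(\pi,X)$ for Bob's answer. With probability at least $1/8$, he is correct and the truncation has no effect. Since $\Pr[\Pi=\pi\mid a_i]=\Pr[\Pi=\pi]\,f_{i,\pi}(a_i)$, this says that
$$\frac18\le\sum_\pi\Pr[\Pi=\pi]\,\frac1m\sum_i\mathbb E_X\big[G_{i,\pi}(X)\,\mathbf 1\{\hat\imath(\pi,X)=i\}\big],\tag{6}$$
where $X$ is standard Gaussian.

We bound the second moment of $G=G_{i,\pi}$. For unit vectors $y,y'$, the vectors $X^Ty$ and $X^Ty'$ are standard Gaussians with correlation $\langle y,y'\rangle$. Put $\rho=\theta^2|\langle y,y'\rangle|$. The Hermite expansion and Nelson's hypercontractive inequality [19] give
$$\mathbb E_XG^2=\mathbb E_{y,y'}\big\langle\bar f,U_{\theta^2\langle y,y'\rangle}\bar f\big\rangle\le\mathbb E_{y,y'}\|U_{\sqrt\rho}\bar f\|_2^2\le\mathbb E_{y,y'}\|\bar f\|_{1+\rho}^2\le\mathbb E_{y,y'}\,e^{2B\rho}.$$
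The last step uses $\mathbb E\bar f\le1$ and $\bar f\le e^B$. Now $\langle y,y'\rangle$ is an average of $r$ independent signs, so
$$\mathbb E_XG^2\le\chi:=\min\big\{e^{2B\theta^2},\ 2e^{2B^2\theta^4/r}\big\}.$$

For each $\pi$, the numbers $p_i=\Pr_X[\hat\imath(\pi,X)=i]$ sum to at most $1$. By Cauchy–Schwarz, the average over $i$ in (6) is at most $\frac1m\sum_i\sqrt{\chi p_i}\le\sqrt{\chi/m}$. Hence $\chi\ge m/64$, which gives $B\ge c(\sqrt{r\log m}+\log m)/\theta^2$. For large $m$ this exceeds $16$, and then $S/m\ge B/16$. ∎

### A.2 Proof of Theorem 2

Alice has $m=n-k$ rows. Bob chooses a $k$-dimensional subspace $V$ and appends an orthonormal basis of it, multiplied by $n^3$. With high probability Alice's rows have total squared norm $O(n^2)$. By the Weyl and Davis–Kahan inequalities, the top $k$ eigenvalues are $n^6(1+O(n^{-4}))$, and the principal projection is within $O(n^{-4})$ of $P_V$. Both assumptions hold.

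In both constructions below, each of Alice's rows has squared norm $(1\pm\varepsilon)\nu$ for a known $\nu$. Let $q_i$ be the squared length of the projection of row $i$ onto $V$. Either inequality in (1) then gives Bob every $q_i$ to within $3\varepsilon\nu$. The concentration claims below are Gaussian and chi-square tail bounds, and hold for all rows at once with probability $0.99$.

**The term $\log n/\varepsilon^2$.** Use Lemma 4 with $r=1$, $\theta=40\varepsilon$ and $D=\lceil C\varepsilon^{-2}\log n\rceil$. Let $\hat x$ be the unit vector along the single row of $X$. Alice streams the rows $(\sqrt D,a_i)$, so $\nu=2D$. Let $V$ be spanned by $(1,\hat x)/\sqrt2$ and $k-1$ unused coordinate vectors. Then
$$q_i=\frac D2(1+t_i)^2,\qquad t_i=\frac{\langle a_i,\hat x\rangle}{\sqrt D}.$$
For $i\ne i^*$ we have $|t_i|\le\varepsilon$, so $|q_i-D/2|\le2\varepsilon D$. For the planted row we have $38\varepsilon\le|t_{i^*}|\le42\varepsilon$, so $|q_{i^*}-D/2|\ge19\varepsilon D$. Bob's errors are at most $6\varepsilon D$, so he finds $i^*$. Lemma 4 gives $S=\Omega(n\log n/\varepsilon^2)$.

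**The term $\sqrt{k\log n}/\varepsilon$.** We may assume $k\ge C\varepsilon^{-2}\log n$, since otherwise the previous bound implies this one. Take $D=2k$, $r=k$ and $\theta^2=20\varepsilon$. Alice streams the $a_i$, so $\nu=2k$, and Bob takes $V=\ker X$.

For $i\ne i^*$ we have $q_i=k\pm\varepsilon k$. The planted row has
$$q_{i^*}=(1-\theta^2)|P_V\xi|^2\le k-19\varepsilon k .$$
Bob's errors are at most $6\varepsilon k$, so he finds $i^*$. Lemma 4 gives $S=\Omega(n\sqrt{k\log n}/\varepsilon)$. ∎

**Relative error.** Take instead $D=k+1$, $r=1$, $V=\ker X$ and $\theta^2=C\log n/k$. Up to $o(1)$, Alice's rows have $T^k(i)=\langle a_i,\hat x\rangle^2$. This is at most $4\ln n$ for $i\ne i^*$ and at least $100\ln n$ for $i^*$. Approximations within a factor of $2$ therefore reveal $i^*$, and Lemma 4 gives $S=\Omega(nk)$.

### A.3 Proof of Theorem 4

Let $s=\lfloor c_1/\varepsilon^2\rfloor$ for a small constant $c_1$. We take the constant $c$ in the theorem small enough that $s$ is large. Choose $s$ disjoint blocks in $[k]$, each of size $h=\lfloor k/s\rfloor\ge\sqrt k$.

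Alice has $m=\lfloor n/2\rfloor$ independent rows in $\mathbb R^{2k}$. For row $i$ she picks a uniform coordinate $J_{it}$ in each block $t$, and puts $\pm s^{-1/2}$ there with a random sign. Then $\mathbb E\,a_ia_i^T\preceq(2/k)I$. Let $\Lambda=4m/k$. By the matrix Chernoff bound, $\sum_ia_ia_i^T\preceq\Lambda I$ with probability $0.99$. In that case Alice *completes* her covariance to $\Lambda I$ by appending the rows of $(\Lambda I-\sum_ia_ia_i^T)^{1/2}$.

Bob draws an independent uniform $x\in\{\pm1\}^k$. For each $j\le k$ he appends $\sqrt\Lambda\,e_j$ if $x_j=1$, and $\sqrt\Lambda\,e_{k+j}$ otherwise. Let $V$ be the span of his rows. Then $K=\Lambda(I+P_V)$ and $\|A\|_F^2=12m$, so both assumptions hold. For Alice's rows,
$$1-T^k(i)=2\Lambda L^k(i)=\frac12+\frac{Y(J_i)}{2s},\qquad Y(J_i)=\sum_tx_{J_{it}}.$$

Either inequality in (2) gives estimates of the $Y(J_i)$ with total error at most $24\varepsilon sm$. Let $i$ be uniform in $[m]$, and let $J=J_i$. By Markov's inequality, with probability at least $0.6$ Bob's estimate is within $480\varepsilon s\le480\sqrt{c_1s}$ of $Y(J)$.

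Let $J'$ be a conditionally independent copy of $J$ given $(\Pi,i)$. Bob's estimate is a function of $(\Pi,i,x)$, and $x$ is independent of $(\Pi,i,J,J')$. By Jensen's inequality, with probability at least $0.36$ the estimate is that close to both $Y(J)$ and $Y(J')$. In that case
$$|Y(J)-Y(J')|\le960\sqrt{c_1s}.\tag{7}$$
If $J$ and $J'$ differ in at least $s/2$ blocks, then $Y(J)-Y(J')$ is a sum of at least $s$ independent signs. Then (7) has probability $O(\sqrt{c_1}+s^{-1/2})\le0.1$. So $J$ and $J'$ agree in more than $s/2$ blocks with probability at least $1/4$.

For independent uniform $J,J'$, this event has probability at most $2^sh^{-s/2}$. By data processing,
$$\frac Sm\ge I(J;\Pi,i)\ge I(J;J')\ge\frac s4\Big(\frac12\log_2h-1\Big)-1=\Omega\Big(\frac{\log k}{\varepsilon^2}\Big).\qquad∎$$

### A.4 The lower bounds in Theorems 5 and 6

Use the distribution of Lemma 4 with $D=d$ and $m\ge4d$, and let $4m\le\Lambda\le4n$. With high probability $\sum_ia_ia_i^T\preceq4mI$, and Alice completes her covariance to $\Lambda I$. Bob appends an orthonormal basis of $\ker X$, multiplied by $n^3$. Let $W$ be the row space of $X$. For $i\le m$,
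$$L(i)=|P_Wa_i|^2/\Lambda+O(n^{-5}).$$

**Theorem 5.** Take $r=\lfloor d/2\rfloor$, $\theta^2=12\varepsilon$, $\Lambda=(1+2\varepsilon)r/\phi$ and $m=\lfloor\Lambda/4\rfloor$. The range of $\phi$ ensures that $4d\le m\le n-2d$. With high probability $|P_Wa_i|^2\le(1+\varepsilon)r$ for all $i\ne i^*$, while
$$|P_Wa_{i^*}|^2=|a_{i^*}|^2-(1-\theta^2)|P_{\ker X}\,\xi|^2\ge(1+11\varepsilon)r .$$
So $i^*$ is the only index in $[m]$ that a correct output contains. Lemma 4 gives $S=\Omega(d^{3/2}/(\varepsilon\phi))$.

**Theorem 6.** Take $\theta=1$, $r=\lfloor d/(8\alpha)\rfloor\ge C\log n$, $m=\lfloor n/(40\alpha)\rfloor$ and $\Lambda=4m$. The planted row lies in $W$, so with high probability $L(i^*)\ge d/(2\Lambda)$. The other $i\le m$ have $L(i)\le2r/\Lambda\le d/(4\alpha\Lambda)$.

Replace each of the at most $2d$ remaining rows by $t=\lceil4\alpha\Lambda/d\rceil$ copies scaled by $t^{-1/2}$. This preserves $K$, gives each copy score at most $1/t\le d/(4\alpha\Lambda)$, and keeps the length at most $n$. Now $i^*$ is the only correct output, so $S=\Omega(m\sqrt r)=\Omega(n\sqrt d/\alpha^{3/2})$.

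**The term $d^2$.** Let $h=\lfloor d/2\rfloor$. In the indexing problem Alice has $Z\in\{0,1\}^{h\times h}$, and Bob must learn an entry $Z_{uv}$ of his choice. This takes $\Omega(h^2)$ bits of one-way communication.

Alice streams the rows of $I_d$ and the rows $n^4(e_j,Z_j)$ for $j\le h$, where $Z_j$ is row $j$ of $Z$. Bob streams $n^4(0,e_j)$ for $j\ne v$, and finally $a=n^2(e_u,0)$.

If $Z_{uv}=0$, then $a$ is a combination of at most $d$ other rows with coefficients $\pm n^{-2}$. Its score is then at most $d/n^4$. If $Z_{uv}=1$, then $z=(-Ze_v,e_v)$ is orthogonal to all the rows scaled by $n^4$. The score of $a$ is then at least $\langle a,z\rangle^2/|Az|^2\ge0.9$. So the output in Theorem 5 reveals $Z_{uv}$.

For Theorem 6, repeat every row except $a$ exactly $\lceil2\alpha\rceil$ times. These rows then have score at most $1/(2\alpha)$, and both bounds on the score of $a$ still hold. The maximum score is always at least $d/n$. So a correct algorithm outputs the index of $a$ exactly when $Z_{uv}=1$. ∎
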